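\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\ex}{ex}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Learning-Augmented $k$-means Below the Predictor's Error Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A predictor that mislabels an $\alpha$ fraction of every cluster is known to yield a $(1+O(\alpha))$-approximation for $k$-means. We ask whether such a predictor is still useful when the target accuracy $\eps$ is much smaller than $\alpha$. We show that it reduces the size of the remaining problem from $k/\eps$ to $\alpha k/\eps$. Given the predictor, $O(\alpha k/\eps)$ label queries to an expert suffice to find a $(1+\eps)$-approximation in polynomial time. The clusters may have arbitrary sizes, and the expert may itself err adversarially at rate $O(\eps)$. With no expert, we obtain an approximation scheme with running time $k^{O(\alpha k/\eps)}nd\log n$, whereas the exponent for algorithms without a predictor must be nearly $k/\eps$. Both bounds are optimal up to a factor $(\alpha k/\eps)^{o(1)}$, in the number of queries and in the exponent respectively, under standard complexity assumptions. For estimating the centers themselves, our bound is optimal up to a constant factor, unconditionally.
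\end{abstract}

\section{Introduction}
In the $k$-means problem, the input is a multiset $X$ of $n$ points in $\R^d$, and we seek centers $C=(c_1,\ldots,c_k)$ minimizing $\cost(X,C)=\sum_{x\in X}\min_i\|x-c_i\|^2$. We write $\OPT$ for the minimum. High accuracy is expensive. A $(1+\eps)$-approximation can be found in time $2^{\widetilde O(k/\eps)}\poly(n,d)$ \cite{FMS07}, and this exponent is essentially optimal under the Almost Exponential Time Hypothesis (Almost ETH) \cite{KM26}.

Ergun, Feng, Silwal, Woodruff and Zhou \cite{EFSWZ22} showed that predictions remove this barrier up to a point. Given predicted labels with error rate $\alpha$, they compute a $(1+O(\alpha))$-approximation in polynomial time. Later work improved the constant, the range of $\alpha$ and the running time \cite{NCN23,HFH25,CSMD26}. In all of these results the guaranteed loss is proportional to $\alpha$. A user who has a predictor with $\alpha=10^{-2}$ and needs $\eps=10^{-3}$ is therefore sent back to algorithms that ignore the predictor.

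This leads to our question: \emph{what is a predictor worth at accuracies finer than its own error rate?} We measure its worth in two resources, running time and labels requested from a better but expensive source. In both cases it is worth a factor of $1/\alpha$.

\paragraph{Formal problem definition.}
There is an unknown \emph{reference} partition of $X$ into nonempty clusters $P_1,\ldots,P_k$. As in \cite{EFSWZ22,NCN23}, a partition $(A_1,\ldots,A_k)$ of $X$ has \emph{label error rate} at most $\alpha$ if
\[|A_i\cap P_i|\ge(1-\alpha)\max(|A_i|,|P_i|)\qquad\text{for every } i.\]
The algorithm receives $X$ and all labels of a \emph{predictor} $(A_i)$ with error rate at most $\alpha$. It may also ask an \emph{expert} for the labels of $q$ adaptively chosen points. The expert answers from a fixed partition $(B_i)$ with error rate at most $\beta\le\alpha$, and it is \emph{exact} if $\beta=0$. The errors of both sources are adversarial. We assume $2\alpha\le1-\delta$ for an arbitrary constant $\delta\in(0,1)$, on which the constants in our upper bounds depend. In this introduction the reference is an optimal clustering. Theorem~\ref{thm:main} covers every reference.

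\subsection{Motivation for Our Work}
\textbf{The predictor alone cannot suffice.} The loss of order $\alpha$ in earlier work is not a weakness of the analysis. For a constant $c_0>0$, a $(1+c_0\alpha)$-approximation is NP-hard even with the predictor (Theorem~\ref{thm:hard}). Further accuracy has to be paid for, and we want to know the price.

\textbf{Cheap and expensive labels.} A small classifier or an old clustering can label a whole dataset. A large model or a human annotator is more reliable, but can label only a small part of it. One would like the quality of the second source at nearly the cost of the first.

\textbf{Random spot checks are insufficient.} The obvious way to combine the sources is to show the expert a uniformly random sample and correct the centers accordingly. But a few distant points may carry all of a cluster's cost, and a uniform sample misses them. In the worst case, every estimator based on such a sample has error $\Omega(\min(\alpha,k/q))$ (Theorem~\ref{thm:info}). We show that well-chosen queries turn this minimum into the \emph{product} $\alpha\cdot k/q$.

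\subsection{Our Results}
Our main result (Theorem~\ref{thm:main}) is an algorithm whose expected approximation ratio after $q$ queries is
\[1+O\Big(\beta+\frac{\alpha k}{k+q}\Big).\]
Thus for $\eps\le\alpha$ and $\beta=O(\eps)$, a $(1+O(\eps))$-approximation takes $O(\alpha k/\eps)$ queries. The bound has no logarithmic factors, does not depend on $n$ or $d$, and needs no balance or separation. For example, $O(k)$ exact labels reduce the $O(\alpha)$ loss of \cite{EFSWZ22,NCN23} by any desired constant factor, however small $\alpha$ is. The centers can be computed in time $\widetilde O(nd+qk^3d)$ (Theorem~\ref{thm:fast}).

Guessing the expert's answers gives a result in the original model of \cite{EFSWZ22}, which has no expert: a $(1+\eps)$-approximation in time $k^{O(\alpha k/\eps)}nd\log n$ (Corollary~\ref{cor:ptas}).

We give three lower bounds. First, our algorithm also estimates the reference centers, and for this task the rate $\beta+\alpha k/(k+q)$ is optimal up to a constant, regardless of running time. Second, a polynomial-time $(1+\eps)$-approximation needs $(\alpha k/\eps)^{1-o(1)}$ queries unless $\mathrm{NP}\subseteq\mathrm{P/poly}$. Third, with fewer queries it needs time $2^{(\alpha k/\eps)^{1-o(1)}}$ under randomized Almost ETH. The last two bounds hold however the quantity $\alpha k/\eps$ is divided between $k$ and $\alpha/\eps$, including $k=2$.

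\subsection{Related Work}
\textbf{Learning-augmented clustering.} Nguyen, Chaturvedi and Nguyen \cite{NCN23} achieve the ratio $1+\frac{5\alpha-2\alpha^2}{(1-2\alpha)(1-\alpha)}$ for all $\alpha<1/2$. We use their algorithm as our starting point. Sampling-based variants appear in \cite{HFH25,CSMD26}, and related noise models in \cite{GLNS22}. Ergun et al.\ \cite{EFSWZ22} also prove a lower bound on the number of queries to the predictor itself, with $\alpha$ treated as a constant in the proof. In our model the predictor is free, and only queries to a second source are counted.

\textbf{Clustering with queries.} Same-cluster queries were introduced in \cite{AKB16}. Without assumptions on the clusters, Ailon et al.\ \cite{ABJK18} obtain a $(1+\eps)$-approximation from $\widetilde O(k^9/\eps^4)$ such queries. Gamlath, Huang and Svensson \cite{GHS18} also recover most labels, with a number of queries that grows with $d$. The two query types differ by at most a factor $k$, once a representative of each cluster is known. These works use no predictor. Pairs of weak and strong oracles have been studied for classification \cite{ZC15}, correlation clustering \cite{SAN23} and metric clustering \cite{BDJW24}. In the last of these, the oracles report distances and the ratios are constants.

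\textbf{Hardness of approximation schemes.} Cohen-Addad et al.\ \cite{CKSS26} proposed spreading one hard instance over $k$ clusters by coloring it. Karthik and Minzer \cite{KM26} made this approach work under Almost ETH and ruled out time $2^{(k/\eps)^{1-\eta}}$ for $k=\widetilde\omega(1/\eps)$. Their supplementary material removes the restriction on $k$. For constant $\alpha$ our time lower bound has the same form as theirs. What is new is that it survives a predictor, with the correct dependence on $\alpha$.

\textbf{Techniques that we borrow.} Correcting a cheap estimate by a sampled difference is classical in survey sampling, and underlies prediction-powered and active inference \cite{ABFJZ23,ZC24}. Sampling by squared distance is from \cite{AV07}, and iterated clipping around a current estimate appears in \cite{KHJ21}. Our contribution is a choice of radius, used for both clipping and sampling, whose bias can be charged to the optimality of the reference. Our hard instances use the diagonal shift that relates $k$-means to ratio cuts \cite{DGK07}.

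\section{\texorpdfstring{$k$}{k}-means with a Predictor and an Expert}
\textbf{Preliminaries.} Let $\dist(x,C)=\min_i\|x-c_i\|$. Let $n_i$ and $\mu_i$ be the size and mean of $P_i$, and define
\[\Phi=\sum_i\sum_{x\in P_i}\|x-\mu_i\|^2,\qquad \Gamma=\Phi-\OPT,\qquad D(C)=\sum_i n_i\|c_i-\mu_i\|^2.\]
We call $D(C)$ the \emph{center error}. It controls the objective, because
\begin{equation}\label{eq:id}
\OPT\le\cost(X,C)\le\sum_i\sum_{x\in P_i}\|x-c_i\|^2=\Phi+D(C).
\end{equation}
We also set $\kappa_i=\lceil(1-\alpha)|A_i|\rceil$ and $\bar n_i=|A_i|/(1-\alpha)$, both of which the algorithm knows. Running times of our algorithms count arithmetic operations and random draws.

\subsection{Our Algorithm}
Algorithm~\ref{alg:main} starts with center error $O(\alpha)\Phi$ and improves it in rounds. Ideally, a round would move $c_i$ by the average of $x-c_i$ over $P_i$. The predictor supplies a \emph{core} $K_i$ that differs from $P_i$ in only $O(\alpha n_i)$ points. We sum over the core exactly and use the expert to estimate the difference. When points are sampled in proportion to squared length, each disagreement contributes the same amount to the variance, however distant it is. The variance then depends on the \emph{number} of disagreements, and this is where we gain the factor $\alpha$.

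The difficulty is that the relevant length $\|x-c_i\|$ depends on the label $i$, which we do not know before the query. Outside the cores we therefore use the optimistic length $\dist(x,C)$, and we shorten $x-c_i$ to this length if it turns out to be longer. Clipping also limits the damage done by a wrong answer.

Clipping introduces bias. However, if many vectors are shortened by much, then sending each point to its nearest center in $C$ is much cheaper than following the reference. That assignment still costs at least $\OPT$. By \eqref{eq:id}, the total squared length removed is thus at most $D(C)+\Gamma$. Only a $2\alpha<1$ fraction of each cluster is clipped, so for an optimal reference the bias is a constant factor smaller than the current error, and iteration removes it.

\begin{algorithm}[!htb]
\caption{$k$-means with a predictor and $q$ expert queries}\label{alg:main}
\begin{algorithmic}[1]
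\STATE For each $i$ and each coordinate, find the $\kappa_i$ points of $A_i$ with least variance in that coordinate, and let their mean be that coordinate of $c_i$ \cite{NCN23}. Call the resulting centers $C_0$.
\STATE If $\beta>\delta^2/288$, \textbf{return} $C_0$.
\STATE Let $\rho=1-\delta/32$ and $m_t=\lceil224k\rho^{-t}/\delta\rceil$. Let $T\ge0$ be maximal with $\sum_{t=1}^Tm_t\le q$.
\STATE For $t=1,\ldots,T$, let $C_t=\textsc{Correct}(C_{t-1},m_t)$.
\STATE \textbf{Return} $C_T$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[!htb]
\caption{$\textsc{Correct}(C,m)$}\label{alg:round}
\begin{algorithmic}[1]
\STATE Let $K_i$ be the $\kappa_i$ points of $A_i$ nearest to $c_i$.
\STATE Let $w(x)=\|x-c_i\|$ if $x\in K_i$, and $w(x)=\dist(x,C)$ if $x$ is in no core. Let $W=\sum_xw(x)^2$.
\STATE Let $g_i(x)$ denote the projection of $x-c_i$ onto the ball of radius $w(x)$ about the origin.
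\STATE Draw $x_1,\ldots,x_m$ independently with probabilities $w(x)^2/W$, and query the expert on each.
\STATE Set $\displaystyle G_i=\sum_{x\in K_i}(x-c_i)+\frac Wm\sum_{j=1}^m\big(\one[x_j\in B_i]-\one[x_j\in K_i]\big)\frac{g_i(x_j)}{w(x_j)^2}$.\\ (If $W=0$, skip the sampling and omit the second term.)
\STATE \textbf{Return} the centers $c_i'=c_i+G_i/\bar n_i$.
\end{algorithmic}
\end{algorithm}

All proofs are in the appendices.

\begin{theorem}\label{thm:main}
Algorithm~\ref{alg:main} makes at most $q$ queries, in $O(\log(2+q/k))$ rounds, and returns centers $C$ with
\[\E\,D(C)\le O\Big(\beta+\frac{\alpha k}{k+q}\Big)\Phi+O(\alpha)\,\Gamma.\]
In particular, if $\Phi\le(1+\gamma)\OPT$ with $0\le\gamma\le1$, then $\E\cost(X,C)\le\big(1+O(\gamma+\beta+\frac{\alpha k}{k+q})\big)\OPT$.
\end{theorem}

\paragraph{Knowledge of the error rates.} The parameter $\alpha$ need only be an upper bound. The parameter $\beta$ is used only in Step~2. If it is unknown, we can skip that step and return the cheaper of $C_0$ and $C_T$, which preserves the guarantee on the cost.

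\medskip
Since we can evaluate the objective ourselves, exhaustive search can replace the expert.

\begin{corollary}\label{cor:ptas}
Let $k\ge2$ and $0<\eps\le\alpha$, and suppose $\Phi\le(1+\eps/2)\OPT$. Using the predictor and no expert, one can find a $(1+\eps)$-approximation with probability $9/10$ in time $k^{O(\alpha k/\eps)}nd\log n$.
\end{corollary}

\section{Nearly Linear Runtime Algorithm}\label{sec:fast}
A direct implementation of \textsc{Correct} spends $O(ndk)$ time computing $w$. Exact values are needed only at the sampled points. We therefore compute crude upper bounds on $w$ from one-dimensional projections, as in \cite{CHHVW23}, and correct the distribution by rejection sampling, as in \cite{CLNSS20}. The number of rejections gives an unbiased estimate of $W$.

\begin{theorem}\label{thm:fast}
A variant of Algorithm~\ref{alg:main} has the guarantees of Theorem~\ref{thm:main} and, with probability $0.99$, outputs its centers in time $\widetilde O(nd+qk^3d)$. Here $\widetilde O$ hides powers of $\log(n+q)$.
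\end{theorem}

\section{Optimality}
Our first lower bound needs no complexity assumption. It also separates chosen queries from random ones.

\begin{theorem}\label{thm:info}
Let $k\ge2$, $q\ge1$, $0<\alpha<1/2$ and $0\le\beta\le\alpha$. For every algorithm making at most $q$ queries, there is an instance with an optimal reference and $\OPT>0$ on which
\[\E\,D(C)=\Omega\Big(\beta+\frac{\alpha k}{k+q}\Big)\OPT.\]
If the queried points are uniformly random, there is such an instance with an exact expert on which $\E\,D(C)=\Omega(\min(\alpha,k/q))\OPT$.
\end{theorem}

For the objective, lower bounds must be computational, since unlimited time finds $\OPT$ with no labels. Let $c_0>0$ be a small absolute constant, fixed in Appendix~\ref{sec:lower}. A \emph{regime} is a sequence of rational parameters $(k,\alpha,\eps)$, indexed by $s\to\infty$ and computable in time $\poly(s)$, such that
\[k\ge2,\qquad\alpha<1/2,\qquad1/\poly(s)\le\eps\le c_0\alpha,\qquad\alpha k/\eps=\Theta(s).\]
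\emph{Randomized Almost ETH} states that for every $\eta>0$, no randomized algorithm decides 3-SAT with $\nu$ variables and $O(\nu)$ clauses in time $O(2^{\nu^{1-\eta}})$. Its deterministic form is the hypothesis used in \cite{KM26}.

\begin{theorem}\label{thm:hard}
Fix a regime and $\eta\in(0,1)$. Consider instances with an optimal reference, a predictor of error rate at most $\alpha$, and an exact expert. Finding a $(1+\eps)$-approximation without queries is NP-hard. Moreover, suppose an algorithm finds one with probability $2/3$ using at most $s^{1-\eta}$ queries.
\begin{enumerate}
\item If it runs in polynomial time, then $\mathrm{NP}\subseteq\mathrm{P/poly}$.
\item If it runs in time $2^{s^{1-\eta}}\poly(n,d)$, then randomized Almost ETH is false.
\end{enumerate}
\end{theorem}

Two gaps remain for the objective: the factor $(\alpha k/\eps)^{o(1)}$ between our upper and lower bounds, and the range $\alpha\ge1/2$, which our algorithm does not cover.

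\appendix
\section{Upper Bounds}
\subsection{Proof of Theorem~\ref{thm:main}}
We state four lemmas, derive the theorem from them, and prove them in Section~\ref{sec:aux}. The first counts disagreements.

\begin{lemma}\label{lem:count}
We have $n_i\le\bar n_i\le4n_i$, $\kappa_i\le|A_i\cap P_i|$ and $|B_i\triangle P_i|\le3\beta n_i$. Every $K\subseteq A_i$ of size $\kappa_i$ satisfies $|K\cap P_i|\ge(1-2\alpha)\max(|A_i|,n_i)$ and $|K\triangle B_i|\le7\alpha n_i$.
\end{lemma}

The second is a version of the guarantee in \cite{NCN23} with a weaker constant.

\begin{lemma}\label{lem:init}
$C_0$ can be computed in time $O(nd\log n)$, and $D(C_0)\le12\alpha\Phi/\delta$.
\end{lemma}

The third is the heart of the analysis. It bounds the bias and variance of one round.

\begin{lemma}\label{lem:round}
Fix $C$ and write $D=D(C)$. In $\textsc{Correct}(C,m)$ we have $W\le2(\Phi+D)$ and $\E\|G_i-\E G_i\|^2\le7\alpha n_iW/m$. Moreover $\E G_i=n_i(\mu_i-c_i+b_i)$, where
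\[\sum_in_i\|b_i\|^2\le\Big(1-\frac\delta2\Big)D+3\alpha\Gamma+\frac{36\beta}\delta(\Phi+D).\]
\end{lemma}

The algorithm divides by $\bar n_i$ in place of the unknown $n_i$. We therefore measure progress by
\[\Psi(C)=\sum_i\bar n_i\|c_i-\mu_i\|^2,\qquad\text{which satisfies}\quad D(C)\le\Psi(C)\le4D(C).\]

\begin{lemma}\label{lem:contract}
If $\beta\le\delta^2/288$ and $m\ge224k/\delta$, then $C'=\textsc{Correct}(C,m)$ satisfies
\[\E\,\Psi(C')\le\Big(1-\frac\delta{16}\Big)\Psi(C)+\frac{56\alpha k}m\Phi+R,\qquad R:=3\alpha\Gamma+\frac{36\beta}\delta\Phi.\]
This remains true if each $G_i$ is replaced by a vector with the same mean and variance at most $28\alpha n_iW/m$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $\beta>\delta^2/288$, then Lemma~\ref{lem:init} gives $D(C_0)=O(\beta)\Phi$. Otherwise we show by induction that
\[\E\,\Psi(C_t)\le\frac{48}\delta\rho^t\alpha\Phi+\frac{16}\delta R.\]
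Lemma~\ref{lem:init} gives the case $t=0$. For the inductive step, apply Lemma~\ref{lem:contract} conditionally on $C_{t-1}$. The coefficient of $R$ stays $16/\delta$. Since $1-\delta/16=\rho-\delta/32$ and $56k/m_t\le\delta\rho^t/4$, the coefficient of $\alpha\Phi$ is at most
\[\Big(\rho-\frac\delta{32}\Big)\frac{48}\delta\rho^{t-1}+\frac\delta4\rho^t\le\frac{48}\delta\rho^t.\]
By the maximality of $T$, we have $k+q<k+\sum_{t\le T+1}m_t=O(k\rho^{-T})$. Hence $\rho^T=O(k/(k+q))$, which proves the bound on $\E\,D(C_T)$. If $T\ge1$ then $m_T\le q$, so $T=O(\log(2+q/k))$. The bound on the cost follows from \eqref{eq:id}.
\end{proof}

\subsection{Proof of Auxiliary Lemmas}\label{sec:aux}
\begin{proof}[Proof of Lemma~\ref{lem:count}]
The definition of error rate gives $(1-\alpha)n_i\le|A_i|\le n_i/(1-\alpha)\le2n_i$, and hence the bounds on $\bar n_i$. The integer $|A_i\cap P_i|$ is at least $(1-\alpha)|A_i|$, so it is at least $\kappa_i$. Similarly $|B_i|\le2n_i$, so $|B_i\triangle P_i|\le\beta n_i+\beta|B_i|\le3\beta n_i$.

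Since $|A_i\setminus K|\le\alpha|A_i|$, we have $|K\cap P_i|\ge|A_i\cap P_i|-\alpha|A_i|\ge(1-2\alpha)\max(|A_i|,n_i)$. Finally,
\[|K\triangle B_i|\le|P_i\setminus K|+|A_i\setminus P_i|+|B_i\triangle P_i|\le(2\alpha+2\alpha+3\beta)n_i\le7\alpha n_i.\qedhere\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:init}]
Fix $i$ and a coordinate, and regard all points as real numbers. Replacing a set by the $\kappa_i$ points nearest its mean does not increase its variance. So a minimizer $K$ can be found among consecutive points in sorted order, using prefix sums. Let $\sigma^2$ be the variance of $P_i$. The $\kappa_i$ points of $A_i\cap P_i$ nearest $\mu_i$ have mean squared distance at most $n_i\sigma^2/|A_i\cap P_i|\le2\sigma^2$ from $\mu_i$. Hence $K$ has variance at most $2\sigma^2$.

By the law of total variance, if a set has variance $v$, then the mean of any subset containing at least a fraction $f$ of it is within $\sqrt{v(1-f)/f}$ of the full mean. Apply this to $K\cap P_i$ inside $K$ and inside $P_i$, with $f=1-2\alpha\ge\delta$. We get
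\[|c_i-\mu_i|^2\le\frac{2\alpha}\delta(1+\sqrt2)^2\sigma^2\le\frac{12\alpha}\delta\sigma^2.\]
Multiply by $n_i$ and sum over coordinates and clusters.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
\emph{Total weight.} Since $\kappa_i\le|A_i\cap P_i|$, the choice of $K_i$ gives $\sum_{K_i}\|x-c_i\|^2\le\sum_{P_i}\|x-c_i\|^2$. So the cores contribute at most $\Phi+D$ to $W$. The other points contribute at most $\cost(X,C)\le\Phi+D$.

\emph{Variance.} The second term of $G_i$ is an average of $m$ independent copies of
\[Y_i=W\big(\one[x\in B_i]-\one[x\in K_i]\big)g_i(x)/w(x)^2.\]
As $\|g_i(x)\|\le w(x)$, we have
\begin{equation}\label{eq:second}
\E\|Y_i\|^2\le W\,|B_i\triangle K_i|\le7\alpha n_iW.
\end{equation}

\emph{Mean.} We have $g_i(x)=0$ when $w(x)=0$, and $g_i(x)=x-c_i$ on $K_i$. Hence $\E G_i=\sum_{x\in B_i}g_i(x)$. Thus $b_i=b_i'+b_i''$, where
\[n_ib_i'=\sum_{x\in P_i\setminus K_i}\big(g_i(x)-(x-c_i)\big),\qquad n_ib_i''=\sum_{x\in B_i\setminus P_i}g_i(x)-\sum_{x\in P_i\setminus B_i}g_i(x).\]

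\emph{Bias from clipping.} Both $w(x)$ and $\|x-c_i\|$ are at least $\dist(x,C)$. Therefore
\[\|g_i(x)-(x-c_i)\|^2\le\big(\|x-c_i\|-\dist(x,C)\big)^2\le\|x-c_i\|^2-\dist(x,C)^2.\]
By Cauchy--Schwarz, the bound $|P_i\setminus K_i|\le2\alpha n_i$, and \eqref{eq:id},
\[\sum_in_i\|b_i'\|^2\le2\alpha\big(\Phi+D-\cost(X,C)\big)\le2\alpha(D+\Gamma).\]

\emph{Bias from the expert.} Each point lies in at most two of the sets $B_i\triangle P_i$. By Cauchy--Schwarz again,
\[\sum_in_i\|b_i''\|^2\le3\beta\sum_i\sum_{x\in B_i\triangle P_i}w(x)^2\le6\beta W\le12\beta(\Phi+D).\]
To finish, use $\|b_i\|^2\le(1+\delta/2)\|b_i'\|^2+(3/\delta)\|b_i''\|^2$ and $(1+\delta/2)\,2\alpha\le\min(1-\delta/2,\,3\alpha)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:contract}]
Let $\theta_i=n_i/\bar n_i\in(0,1]$. Then $\E c_i'-\mu_i=(1-\theta_i)(c_i-\mu_i)+\theta_ib_i$. By convexity,
\[\sum_i\bar n_i\|\E c_i'-\mu_i\|^2\le\Psi(C)-D+\sum_in_i\|b_i\|^2.\]
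The variances add $\sum_i\E\|G_i-\E G_i\|^2/\bar n_i\le28\alpha kW/m\le56\alpha k(\Phi+D)/m$. By Lemma~\ref{lem:round},
\[\E\,\Psi(C')\le\Psi(C)-\Big(\frac\delta2-\frac{36\beta}\delta-\frac{56\alpha k}m\Big)D+\frac{56\alpha k}m\Phi+R.\]
Both $36\beta/\delta$ and $56\alpha k/m$ are at most $\delta/8$, and $D\ge\Psi(C)/4$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:ptas}}
Set $\beta=0$ and let $q$ be a large constant times $\alpha k/\eps$. Fix the random coins, run Algorithm~\ref{alg:main} on each of the $k^q$ possible answer sequences, and return the cheapest output. Each run, including evaluation of its cost, takes time $\poly(k,q)\,nd\log n$, which gives the stated total.

One of these runs is the run with the exact expert $B_i=P_i$. If the reference is optimal, Theorem~\ref{thm:main} and Markov's inequality give $D(C)\le\eps\,\OPT$ with probability $9/10$, and \eqref{eq:id} finishes the proof.

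For a reference with $0<\Gamma\le\eps\,\OPT/2$, this argument gives only $1+O(\eps)$. To get $1+\eps$, we append $T'=\lceil c/\delta^2\rceil$ rounds to each run, each with $m=q$ samples, where $c$ is a large constant depending on $\delta$. We guess their answers as well and return the cheapest of all iterates. The exponent is still $O(\alpha k/\eps)$.

Consider the run with the exact expert, and an iterate $C$ with $\cost(X,C)>(1+\eps)\OPT$. Then $\cost(X,C)\ge\Phi$ and $D(C)\ge\eps\,\OPT/2$. The clipping bound in the proof of Lemma~\ref{lem:round} is now at most $2\alpha D(C)$, so Lemma~\ref{lem:contract} holds with $R=0$. For a large enough constant in $q$, the next round therefore lowers $\Psi$ by at least $\delta\eps\,\OPT/64$ in expectation. At the start of the extra rounds, $\E\,\Psi=O(\eps)\OPT$ by Theorem~\ref{thm:main}. Since $\Psi\ge0$, the expected number of extra rounds before the first $(1+\eps)$-approximate iterate is $O(1)$. By Markov's inequality, such an iterate appears within $T'$ rounds with probability $9/10$.\qed

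\subsection{Proof of Theorem~\ref{thm:fast}}
We change only \textsc{Correct}, so assume $T\ge1$.

\emph{Upper bounds on $w$.} In each round, draw $\ell=\lceil\log_2(200nT)\rceil$ standard Gaussian vectors. For each vector $v$ and point $x$, find by binary search a center $c$ minimizing $|\langle v,x-c\rangle|$. Outside the cores, let $\bar w(x)$ be the least true distance from $x$ to these $\ell$ candidates. On the cores let $\bar w=w$. This takes time $\widetilde O(nd)$, and $\bar w\ge w$ always.

Let $r=\dist(x,C)>0$. The nearest center has $|\langle v,x-c\rangle|>2r$ with probability at most $1/4$, by Chebyshev's inequality. A center at distance more than $8kr$ has $|\langle v,x-c\rangle|\le2r$ with probability at most $4r/(\sqrt{2\pi}\cdot8kr)\le1/(4k)$. So each candidate is within $8kr$ of $x$ with probability at least $1/2$. If $r=0$, the candidate equals $x$ almost surely. Thus with probability $0.995$, we have $\bar w\le8kw$ at all points in all rounds.

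\emph{Sampling.} Let $\bar W=\sum_x\bar w(x)^2$. Almost surely, $\bar W=0$ exactly when $W=0$, and in that case we skip the sampling. Otherwise, repeatedly draw $x$ with probability $\bar w(x)^2/\bar W$, compute $w(x)$ in time $O(kd)$, and accept with probability $w(x)^2/\bar w(x)^2$. Stop at the $m$-th acceptance, say after $J$ trials, and query only the accepted points. They have the required distribution and are independent of $J$. A trial succeeds with probability $p=W/\bar W$, which is at least $1/(64k^2)$ when $\bar w\le8kw$. Markov's inequality now gives the running time.

\emph{Normalization.} In the formula for $G_i$, replace $W$ by Haldane's estimator \cite{Hal45}, $\widehat W=\bar W(m-1)/(J-1)$. From $\Pr[J=j]=\binom{j-1}{m-1}p^m(1-p)^{j-m}$ we get
\[\E\,\frac{m-1}{J-1}=p,\qquad\E\,\frac{(m-1)(m-2)}{(J-1)(J-2)}=p^2.\]
So, given $\bar w$, the ratio $\tau=\widehat W/W$ has $\E\tau=1$ and $\E\tau^2\le1+1/(m-2)$. Let $Z_i$ be the original second term of $G_i$. The new term $\tau Z_i$ has the same mean. By \eqref{eq:second}, its variance is
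\[\E\tau^2\cdot\E\|Z_i-\E Z_i\|^2+(\E\tau^2-1)\|\E Z_i\|^2\le\Big(\frac2m+\frac1{m-2}\Big)7\alpha n_iW\le\frac{28\alpha n_iW}m.\]
Hence Lemma~\ref{lem:contract} applies, and the proof of Theorem~\ref{thm:main} is unchanged.\qed

\section{Lower Bounds}\label{sec:lower}
All our hard instances have one heavy point in each cluster, which makes the predictor accurate. The remaining points are light and encode bits.

\subsection{From Linear Equations to Point Sets}
A \emph{system} has $k$ \emph{anchors}, named $1,\ldots,k$, and $S$ \emph{switches}. A switch sits on an ordered pair $(a,b)$ of distinct anchors and has two \emph{tokens} $u,\bar u$ of its own. Let $V$ be the set of anchors and tokens. An \emph{equation} is a linear form on $\R^V$ that is a sum of at most eight terms $\pm y_v$, with repetitions allowed. Every switch has the equation $y_u+y_{\bar u}-y_a-y_b$, and there may be others. We require that each token occurs in at most $4$ terms overall, and each anchor in at most $L$.

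Give each token weight $\omega_v=1$, and each anchor an integer weight $\omega_v=\omega\ge2L$. Let $Q(y)$ be the sum of the squares of all equations. The \emph{excess} of a nonempty set $U\subseteq V$ is $\ex(U)=Q(\one_U)/\omega(U)$, where $\omega(U)$ is its total weight. Set $\ex(\emptyset)=32$.

\begin{lemma}\label{lem:embed}
In time $\poly(|V|,\omega)$ one can find integer vectors $z_v$ such that
\begin{equation}\label{eq:gram}
\Big\|\sum_vy_vz_v\Big\|^2=32\sum_v\omega_vy_v^2-Q(y)\qquad\text{for all }y\in\R^V.
\end{equation}
Let $X$ consist of $\omega_v$ copies of $z_v/\omega_v$ for each $v$. There is a number $\Phi_0\le64S$ such that every partition of $V$ into $k$ possibly empty parts $U_i$ has $k$-means cost $\Phi_0+\sum_i\ex(U_i)$.
\end{lemma}
\begin{proof}
For an equation with terms $t_1,\ldots,t_r$, we have $-(\sum_jt_j)^2=\sum_{j<l}(t_j-t_l)^2-r\sum_jt_j^2$. Summed over all equations, the last part subtracts at most $32y_v^2$ for a token and at most $8Ly_v^2$ for an anchor. So the right side of \eqref{eq:gram} is a sum of squares $(t_j-t_l)^2$ and nonnegative integer multiples of the $y_v^2$. Use one coordinate for each square, counted with multiplicity.

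The cost of a nonempty part $U$ about its mean is
\[\sum_{v\in U}\frac{\|z_v\|^2}{\omega_v}-\frac{\|\sum_{v\in U}z_v\|^2}{\omega(U)}=\sum_{v\in U}\frac{\|z_v\|^2}{\omega_v}-32+\ex(U).\]
The right side is also correct for $U=\emptyset$. So we take $\Phi_0=\sum_v\|z_v\|^2/\omega_v-32k$. Since $\|z_v\|^2\le32\omega_v$ and $|V|=2S+k$, this is at most $64S$.
\end{proof}

A \emph{setting} assigns a bit to each switch and defines a clustering. Anchor $i$ goes to cluster $i$. For a switch on $(a,b)$, bit $0$ puts $u$ in cluster $a$ and $\bar u$ in cluster $b$, and bit $1$ does the reverse. A setting is \emph{valid} if every equation vanishes on the indicator vector of every cluster. Some optimal clustering keeps identical points together, so by Lemma~\ref{lem:embed} every valid setting is optimal and has cost $\OPT=\Phi_0$.

The reference will always be a valid setting, and the predictor will be the all-zero setting. In any setting, cluster $i$ consists of the $\omega$ copies of anchor $i$ and at most $L$ tokens. The predictor thus has error rate at most $L/\omega$.

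\subsection{Proof of Theorem~\ref{thm:info}}
We use Assouad's hypercube argument. Form $\lfloor k/2\rfloor$ disjoint pairs of anchors, put $L$ switches on each pair, and add no other equations. Then $S=\lfloor k/2\rfloor L$, every setting is valid, and $\OPT=62S-2S/\omega>0$. Choose the reference uniformly among all settings.

For each switch consider the vector $z_u-z_{\bar u}$. Every equation vanishes on $\one_{\{u\}}-\one_{\{\bar u\}}$, so by \eqref{eq:gram} these $S$ vectors are orthogonal and have length $8$. If the switch sits on $(a,b)$, then $n_a=\omega+L$. The component of $\mu_a$ in the direction of $z_u-z_{\bar u}$ is a fixed number plus or minus $4/(\omega+L)$, according to the bit of the switch.

If the algorithm's answers have not revealed this bit, it is still uniform given the algorithm's view. That direction then contributes at least $16/(\omega+L)\ge8/\omega$ to the conditional expectation of $D(C)$. Consequently, if the expected number of unrevealed bits is at least $S/2$, then
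\[\E\,D(C)\ge\frac{4S}\omega\ge\frac{\OPT}{16\omega},\]
and some fixed reference attains this bound. We apply it three times. In each case $L/\omega\le\alpha$.
\begin{itemize}
\item Take an exact expert, $L=\lceil2q/\lfloor k/2\rfloor\rceil$ and $\omega=\lceil L/\alpha\rceil$. At most $q\le S/2$ bits are revealed, and $1/\omega=\Omega(\alpha k/(k+q))$.
\item If $\beta>0$, take $L=1$, $\omega=\lceil1/\beta\rceil$, and an expert equal to the predictor. No bit is revealed, and $1/\omega=\Omega(\beta)$. The larger of this bound and the previous one gives the first claim.
\item For uniform queries, take an exact expert, $L=1$ and $\omega=\lceil\max(1/\alpha,4q/k)\rceil$. A given switch is queried with probability at most $2q/(k\omega)\le1/2$, and $1/\omega=\Omega(\min(\alpha,k/q))$.\qed
\end{itemize}

\subsection{Proof of Theorem~\ref{thm:hard}}
A \emph{one-in-three formula} is a list of clauses with three literals each. A clause is satisfied when exactly one of its literals is true. We use the following form of the PCP theorem.

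\begin{theorem}[\cite{Din07,PY91}]\label{thm:pcp}
There are constants $\xi>0$ and $\Delta$, and a polynomial-time map from 3-SAT instances of size $m$ to one-in-three formulas with $m(\log m)^{O(1)}$ clauses and at most $\Delta$ occurrences per variable, with the following properties. Satisfiable instances map to satisfiable formulas. Unsatisfiable instances map to formulas in which every assignment violates more than a $\xi$ fraction of the clauses.
\end{theorem}

The cited works give this for ordinary 3-SAT. The form above follows by the textbook replacement of $x\vee y\vee z$ with $(\neg x,v_1,v_2)$, $(v_2,y,v_3)$, $(v_3,v_4,\neg z)$, where $v_1,\ldots,v_4$ are fresh variables.

\paragraph{The construction.} Let $h\ge1$ be an integer, and let $\varphi$ be a one-in-three formula with $N\le\lfloor k/2\rfloor h$ clauses and at most $\Delta$ occurrences per variable. Distribute the clauses among $\lfloor k/2\rfloor$ disjoint ordered pairs of anchors, at most $h$ per pair.

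For a clause on $(a,b)$, create three switches on $(a,b)$, whose bits represent the values of its three variables. Let $t_j$ be the token $u$ of the $j$-th switch if the $j$-th literal is positive, and the token $\bar u$ otherwise. Thus $t_j$ lies in cluster $b$ exactly when the literal is true. Add the \emph{clause equation}
\[y_{t_1}+y_{t_2}+y_{t_3}-2y_a-y_b.\]
In a setting, it vanishes on clusters $a$ and $b$ exactly when the clause is satisfied.

Next, join each two consecutive occurrences of a variable by a \emph{link equation}. Say their first tokens are $u$ on $(a,b)$ and $u'$ on $(a',b')$. If the pairs coincide, the equation is $y_u-y_{u'}$. Otherwise, add switches on $(b,a')$ and $(b',a)$, with first tokens $v$ and $v'$, and use the equation
\[y_u+y_v+y_{u'}+y_{v'}-y_a-y_b-y_{a'}-y_{b'}.\]
It vanishes on cluster $b$ exactly when that cluster receives one of $u,v$, that is, when their two bits agree. The same holds at the other three anchors. So a link equation vanishes on the clusters of its switches' anchors exactly when all its bits agree.

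Each token occurs in at most $4$ terms. Each clause accounts for at most $3+2+6\cdot2=17$ occurrences of either of its anchors, coming from its switches, its equation, and its at most six links. We may therefore take $L=17h$ and $\omega=\lceil L/\alpha\rceil$, and the predictor has error rate at most $\alpha$. There are $S\le9N$ switches, and a satisfying assignment of $\varphi$ determines a valid setting. The next lemma is a robust converse.

\begin{lemma}\label{lem:decode}
From any partition of $V$ into $k$ parts with total excess $E$, one can compute in polynomial time an assignment that violates at most $17\Delta\omega E$ clauses of $\varphi$.
\end{lemma}
\begin{proof}
Call a part \emph{good} if it has exactly one anchor and weight at most $2\omega$. Call an anchor good if its part is good. We first show that at most $6E$ anchors are not good.

If a nonempty part $U$ has no anchor, each switch equation evaluates to the number of that switch's tokens in $U$. Hence $Q(\one_U)\ge|U|$ and $\ex(U)\ge1$. Empty parts also have excess at least $1$, so at most $E$ parts have no anchor. There are $k$ parts and $k$ anchors, so at most $2E$ anchors share a part with another anchor.

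If $U$ has one anchor and $r>\omega$ tokens, the switch equations take integer values whose sum is at least $r-L$. Hence $\ex(U)\ge(r-L)/(r+\omega)\ge1/4$. At most $4E$ anchors lie in such parts, which gives the total of $6E$.

Call an equation \emph{spoiled} if it is nonzero on some good part. Each spoiled equation contributes at least $1/(2\omega)$ to $E$, so there are at most $2\omega E$ of them. Call a switch \emph{sound} if its anchors are good and its own equation is not spoiled. At most $6EL+2\omega E\le5\omega E$ switches are unsound. A sound switch has exactly one token in the part of each of its anchors, so it has a well-defined bit.

Say that a clause or link equation \emph{fails} if it is spoiled or involves an unsound switch. A switch is involved in at most three such equations, so at most $2\omega E+15\omega E=17\omega E$ fail. An equation that does not fail constrains its bits exactly as it does in a setting. Give each variable the bit of its first occurrence, or $0$ if that switch is unsound. A clause is then satisfied unless its own equation or a link of one of its variables fails. Each failure affects at most $\Delta$ clauses.
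\end{proof}

Suppose $\varphi$ is satisfiable and $C$ is a $(1+\eps)$-approximation. Assign each element of $V$ to a nearest center. This gives a partition with $E\le\eps\Phi_0\le576\eps N$. The decoded assignment violates $O(\eps hN/\alpha)$ clauses. We set $h=\lfloor c_0\alpha/\eps\rfloor\ge1$, and fix $c_0$ so small that
\begin{equation}\label{eq:decode}
\text{every $(1+\eps)$-approximation decodes to an assignment violating at most $\xi N/2$ clauses.}
\end{equation}
At index $s$ of a regime, the construction accepts any formula with at most $N_s:=\lfloor k/2\rfloor h=\Theta(s)$ clauses. It produces an instance of size $\poly(s)$.

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
In all simulations below, we stop the algorithm and reject if it exceeds its time or query bound.

\emph{NP-hardness and Part 2.} Given a formula with $N$ clauses from Theorem~\ref{thm:pcp}, choose $s=O(N)$ with $N_s\ge N$. Run the algorithm on the resulting instance, decode its output, and accept if the assignment violates at most $\xi N$ clauses. This never accepts an unsatisfiable input. By \eqref{eq:decode}, it accepts a satisfiable input whenever the algorithm succeeds. With no queries, this proves NP-hardness.

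If there are queries, note that an anchor has a known label and a token has two possible labels. We try all of the at most $2^{s^{1-\eta}}$ answer sequences with the same coins. For 3-SAT with $\nu$ variables and $O(\nu)$ clauses, we have $s=\nu(\log\nu)^{O(1)}$. The total time is $2^{O(s^{1-\eta})}=O(2^{\nu^{1-\eta/2}})$.

\emph{Part 1.} We hide the input among so many solved formulas that it is unlikely to be queried. We then use a covering argument in the style of Ko \cite{Ko83}. Fix a large $N$. Let $\mathcal Y$ be the set of satisfiable one-in-three formulas with $N$ clauses, variables among $1,\ldots,3N$, and at most $\Delta$ occurrences per variable. Fix a satisfying assignment for each. Put $s=N^{\lceil2/\eta\rceil}$ and $M=\lfloor N_s/N\rfloor=\Theta(s/N)$. The algorithm makes at most $s^{1-\eta}\le s/N^2\le M/6$ queries.

Let $\mathcal Y'\subseteq\mathcal Y$ be nonempty. Draw $\varphi_1,\ldots,\varphi_M$ independently and uniformly from $\mathcal Y'$. Apply the construction to their union on disjoint variables, with the reference given by the fixed assignments. Every token belongs to one $\varphi_j$, and its label is determined by the assignment of that formula.

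With probability $2/3$, the algorithm succeeds. In that case, by \eqref{eq:decode}, at least $M/2$ of the formulas are \emph{solved}, meaning that at most $\xi N$ of their clauses are violated. At most $M/6$ formulas have a queried token. So for a uniformly random $j$, the formula $\varphi_j$ is solved and unqueried with probability at least $\frac23\cdot\frac13=\frac29$.

By averaging, we can fix $j$, the coins and the other $M-1$ formulas so that this event holds for at least $2/9$ of the choices $\varphi_j\in\mathcal Y'$. Hardwire these, with the assignments of the other formulas, into a circuit of size $\poly(N)$. The circuit places its input in position $j$ and simulates the algorithm. It rejects if a token of the input is queried, and otherwise accepts exactly when the input is solved. It accepts at least $2/9$ of $\mathcal Y'$. It never accepts a formula in which every assignment violates more than $\xi N$ clauses.

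Start with $\mathcal Y'=\mathcal Y$ and repeat on the formulas not yet accepted. After $O(\log|\mathcal Y|)=O(N\log N)$ repetitions none remain. The disjunction of these circuits decides the gap problem of Theorem~\ref{thm:pcp} on formulas with $N$ clauses. Hence $\mathrm{NP}\subseteq\mathrm{P/poly}$.
\end{proof}

\end{document}
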